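# Learning-Augmented Range Search with Changing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial indexes answer range sums over weights, such as visit counts, that keep changing. For fixed weights, the learning-augmented skip quadtree answers approximate range sums in $O(1+H)$ expected time, where $H$ is the entropy of the workload's critical cubes. We ask what replaces this entropy when the workload also contains weight updates.

The answer is $H+\Psi$, where the *upkeep* $\Psi$ counts the time scales at which queries can single out one update from the others. From a log of $O(n)$ operations we build a linear-space structure with expected time $O(1+H+\Psi^+)$ per operation, where $\Psi^+$ is the upkeep for slightly larger radii. Every scheme that maintains linear combinations of the weights costs $\Omega(\Psi)$, on every point set and workload. For data-centered queries with smoothly distributed radii, the optimal cost of such schemes is $\Theta(1+H+\Psi)$. On a grid with uniform updates, centers and radii, $H$ is constant and the optimum is $\Theta(\log\log n)$. Amortized robustness to wrong predictions costs only a constant factor, but per-query robustness is incompatible with this optimum.

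## 1 Introduction

A location service that counts check-ins within a neighborhood must also record new check-ins. Storing the totals of many regions makes queries fast, but every stored total has to be kept current. In the worst case, approximate range sums with updates take $\Theta(\log n)$ time per operation (Mount & Park, 2010; Pătraşcu & Demaine, 2006).

For fixed weights, predictions help. LASQ (Anonymous, 2027) adapts the skip quadtree of Eppstein et al. (2005) to the frequencies with which cubes are critical for a query, and achieves an entropy-like query cost $H$. It caches the weight of every cube, so a single update can change $\Theta(n)$ stored values. The standard repair keeps sums in a biased search tree over the leaves (Mehlhorn, 1975), and adds the entropy of the updates to the cost.

Neither entropy describes the true cost. Take $n$ grid points, update a uniformly random one half of the time, and otherwise query a ball with a uniformly random center and radius. Most balls are large, so $H=O(1)$, while the updates have entropy $\Theta(\log n)$. We show that the optimum is $\Theta(\log\log n)$, and we identify the quantity behind it for arbitrary point sets and workloads.

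### 1.1 Contributions

- **A cost measure for mixed workloads.** The upkeep $\Psi$ (§3.1) is defined from the points and the workload, without reference to a quadtree.
- **A structure learned from a log.** The *hub quadtree* (§3) uses $O(n)$ expected space and $O(1+H+\Psi^+)$ expected time per operation.
- **A lower bound for every instance.** Every counter scheme, of any size, costs at least $\Psi/20$. For data-centered queries the term $H$ is necessary too. If the radii are also smooth, the bounds match (Theorem 7).
- **Consistency and robustness.** An $O(\log n)$ amortized guarantee for all operation sequences can be added at constant-factor cost. A polylogarithmic guarantee for each query, like that of LASQ, raises the cost of the grid example to $\Omega(\log n/\log\log n)$ (Theorems 13 and 16).

The point locations are fixed throughout. The lower bounds concern structures that operate linearly on the weights; we make no claim for the unrestricted cell-probe model.

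### 1.2 Related work

**Approximate range searching.** The problem is due to Arya & Mount (2000). The quadtreap (Mount & Park, 2010) supports updates in logarithmic expected time, and the splay quadtree (Park & Mount, 2012) adapts to access frequencies. A bound in terms of the frequency of the updated point is logarithmic in the example above.

**Distribution-sensitive range searching.** Biased range trees are optimal for two-sided planar counting (Dujmović et al., 2012). Fotakis et al. (2025) learn partition trees within a factor $O(\log n)$ of optimal. Both results are static.

**Partial sums.** Our lower-bound model is the oblivious model of Fredman (1982); see also Larsen (2014). Pătraşcu & Demaine (2006) give tight worst-case trade-offs between updates and queries, and Berendsohn & Sokołowski (2026) treat sums in forests under edge deletions. We know of no earlier matching bounds for arbitrary update and query distributions, even for prefix sums. Proposition 14 applies the information-transfer method of Pătraşcu and Demaine. Our main lower bound uses a different rank argument, which lets each point have its own time scales.

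**Spanning trees.** Using spanning trees that few queries cross goes back to Chazelle & Welzl (1989). Our tree must also have few hops, a trade-off studied by Meyerson et al. (2008) and Dinitz et al. (2010). We borrow sampled demands as hubs from Gupta et al. (2003), and random shifts from Arora (1998).

## 2 Preliminaries

### 2.1 Problem statement

The dimension $d\ge2$ and $\varepsilon\in(0,1)$ are constants, and logarithms are binary. The set $S\subset[0,1)^d$ has $n\ge2$ points with nonnegative weights.

An *update* is given a pointer to a point and adds an increment to its weight. A *query* $q=(v,w)$, with $w>0$, has inner ball $R_q=B(v,w)$ and outer ball $B_q=B(v,(1+\varepsilon)w)$. Its answer must lie between the weights of $S\cap R_q$ and $S\cap B_q$.

**Definition 1 (Workload).** A *workload* consists of a measure $\mu$ on $S$ and a measure $\mathcal Q$ on queries, of total mass 1. Its *stream* is the Poisson process of updates and queries with these rates. The workload is *data-centered* if every query center lies in $S$.

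**Definition 2 (Inflation).** For $q=(v,w)$, let $q^+=(v,(1+2\varepsilon)w)$. Let $\mathcal Q^+$ be the image of $\mathcal Q$ under this map. The workload is *$\kappa$-smooth*, for $\kappa\ge1$, if $\mathcal Q^+\le\kappa\mathcal Q$.

For example, radii with density $r/(r+w)^2$ give $\kappa=3$, even if the scale $r$ depends arbitrarily on the center.

**Definition 3 (Counter scheme).** A *counter scheme* stores a fixed finite family of real linear combinations of the weights, called counters. A counter *contains* $x$ if its coefficient at $x$ is nonzero. An update to $x$ *touches* every counter containing $x$.

A query follows a binary decision tree with arbitrary tests on $(v,w)$. The leaf specifies which counters it touches and which linear combination of them it returns. An operation costs one plus its number of tests and touches.

The scheme may depend on $S$ and the workload. Giving weight 1 to a single point shows that a correct answer has coefficient 1 on $S\cap R_q$ and 0 outside $B_q$.

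### 2.2 Compressed quadtrees and critical cubes

Let $Q_0$ be the compressed quadtree of $S$ with root cube $[0,2)^d-\xi$, where $\xi$ is uniform in $[0,1)^d$. Its leaves are the points, regarded as cubes of side 0. We add a node $\infty$ above the root, and write $W(u)$ for the weight in $u$. As usual, computing grid cubes takes unit time (see de Berg et al., 2026).

A cube is *stabbing* for $q$ if it meets $R_q$ and is not contained in $B_q$. It is *critical* if, in addition, no stabbing child has the same intersection with $B_q$. Put
$$f_u=\mathcal Q(u\text{ is critical}),\qquad H=\mathbb E_\xi\sum_u f_u\log(1/f_u).$$

**Fact 4 (Anonymous, 2027, Theorems 11 and 14, Lemmas 15, 32 and 46).** A query has $O(1)$ critical cubes, and its stabbing cubes have side at least $\varepsilon w/\sqrt d$.

LASQ lists $O(1)$ disjoint nodes that lie in $B_q$ and cover $S\cap R_q$. The list depends only on $q$ and $Q_0$, and each listed node is the root or a child of a critical cube. LASQ needs $O(n)$ expected space, $O(n\log n)$ expected construction time, and $O(\log n)$ expected time for any query. Trained on $O(\sqrt n\log n)$ sampled queries, it spends $O(1+H)$ expected time per operation of the workload.

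We say that $q$ *reads* the listed nodes, and let $g_u=\mathcal Q(u\text{ is read})$. The function $h(t)=t\log(4/t)$ is increasing, concave and subadditive on $[0,1]$. Below the root, $g_u\le f_{\mathrm{parent}(u)}$. Hence
$$\mathbb E_\xi\sum_u\sum_{i\ge0}\min(g_u,2^{-i})\le2\,\mathbb E_\xi\sum_u h(g_u)=O(1+H).\tag{1}$$

## 3 The Hub Quadtree

### 3.1 Prediction model and upkeep

The prediction is a *log*: the stream up to time $2^J$, where $J=\lceil\log n\rceil$. It is independent of $\xi$ and has at most $2n$ operations in expectation.

**Definition 5 (Exposure).** A set of queries *exposes* $x\in S$ against $Z\subseteq S$ if it contains a query $q$ with $x\in R_q$ such that one of the following holds:

1. $Z\cap B_q=\emptyset$.
2. The set contains a query $q'$ with $x\notin B_{q'}$ and $Z\cap(B_q\cup B_{q'})\subseteq R_q\cap R_{q'}$.

In that case one answer, or the difference of two, has coefficient 1 at $x$ and 0 on $Z$. Exposure requires $x\notin Z$, and it survives adding queries or shrinking $Z$.

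**Definition 6 (Upkeep).** Let $p_x(i,j)$ be the probability that the stream's queries up to time $2^j$ expose $x$ against the points updated up to time $2^i$. A pair of integers $0\le i<j$ is a *window* of $x$ if $p_x(i,j)\ge1/2$. Let $\psi(x)$ be the largest number of windows with $i_1<j_1\le i_2<j_2\le\cdots$. The *upkeep* is
$$\Psi=\sum_{x:\,\mu(x)>0}\mu(x)\,\psi(x).$$
Define $p_x^+$, $\psi^+$ and $\Psi^+$ in the same way from $(\mu,\mathcal Q^+)$.

Informally, a window $(i,j)$ calls for a counter that contains $x$ and is touched at a rate between $2^{-j}$ and $2^{-i}$. A window needs $2^i\mu(x)<1$. Thus both $\Psi$ and $\Psi^+$ are at most $1+\sum_x\mu(x)\log(1/\mu(x))$, so our bound is never worse than that of the biased search tree.

### 3.2 Levels and checkpoints

At *level* $i\in\{0,\dots,J\}$, delete the edge above every node read by a logged query by time $2^i$. The remaining components are *pieces*. Write $P_i(a)$ for the piece containing node $a$, and $\mathrm{top}_i(a)$ for its highest node. Set $\mathrm{top}_{-1}(a)=\infty$.

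The *marked* set $M_i$ consists of $\infty$, the points updated by time $2^i$, and both endpoints of each deleted edge. The *hubs* $K_i$ are the closure of $M_i$ under lowest common ancestors. As $i$ grows, pieces shrink and $K_i$ grows.

The first *checkpoint* of a node $a$ is level 0. After a checkpoint $i$, the next is the least $j\in(i,J]$ with $P_j(a)\cap K_i=\emptyset$, if there is one. Whether $i$ is a checkpoint is determined by $\xi$ and the log up to time $2^i$, and is the same for all nodes of a level-$i$ piece. Let $k(a)$ be the number of checkpoints of $a$.

### 3.3 Construction

A *link* joins a node to one of its ancestors. Omitting loops, create three kinds:

- **Base links:** from each node $u$ whose edge is first deleted at level $j$, to $\mathrm{top}_{j-1}(u)$.
- **Hub links:** from each $y\in K_i$ that has $i$ as a checkpoint, to $\mathrm{top}_j(y)$ for all $j\in(i,J]$.
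- **Leaf links:** from each point $x$ to $\mathrm{top}_J(x)$.

Let $\mathcal T$ be a breadth-first tree of these undirected links, rooted at $\infty$, with parent map $\pi$. Lemma 8 shows that it reaches every point. Each node $a\ne\infty$ of $\mathcal T$ stores the total weight $c(a)$ of the points in its $\mathcal T$-subtree.

### 3.4 Update and query algorithms

An update adds its increment to the counters on the $\mathcal T$-path from the point to $\infty$. A query asks LASQ which nodes it reads, and adds their weights. Write $a\preceq u$ if $a$ lies in the $Q_0$-subtree of $u$. Telescoping along the path of each point gives
$$W(u)=\sum_{a}c(a)\bigl(\mathbb 1[a\preceq u]-\mathbb 1[\pi(a)\preceq u]\bigr).\tag{2}$$

Only links with exactly one endpoint in the subtree of $u$ contribute. To find them, sort the links of $\mathcal T$ by the preorder of their lower endpoints. In the interval belonging to $u$, we need the links whose upper endpoint has smaller depth than $u$. Repeated range-minimum queries list $m$ such links in $O(1+m)$ time, using linear space (Bender & Farach-Colton, 2000; Muthukrishnan, 2002).

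## 4 Analysis

**Theorem 7 (Main result).** *For every point set and workload:*

*(a) The hub quadtree is built from the log in $O(n\log n)$ expected time and uses $O(n)$ expected space. It is correct on every operation sequence. Its expected time per operation of the workload is $O(1+H+\Psi^+)$.*

*(b) Every counter scheme touches at least $\Psi/20$ counters per operation in expectation.*

*(c) If the workload is data-centered, every counter scheme has expected cost $\Omega(H)$.*

*(d) If the workload is $\kappa$-smooth, then $\Psi^+\le(1+\lceil\log\kappa\rceil)\Psi$.*

*In particular, for data-centered $O(1)$-smooth workloads, the optimal expected cost of a counter scheme is $\Theta(1+H+\Psi)$, and the hub quadtree attains it.*

The following lemmas are proved in Appendix A.

**Cost in terms of checkpoints.** The *length* $\mathrm{len}(a,b)$ of a link is the sum of $g_u$ over the nodes from $a$ up to, but excluding, its ancestor $b$. By (2), the expected number of counters that queries touch per operation is at most the total length of $\mathcal T$.

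**Lemma 8 (Depth).** *Every point $x$ has depth at most $1+4k(x)$ in $\mathcal T$.*

**Lemma 9 (Length).** *The expected total length of all links is $O\bigl(1+H+\sum_x\mu(x)\,\mathbb E\,k(x)\bigr)$.*

**Checkpoints in terms of windows.** Checkpoints are defined by cubes and windows by balls. A grid line can separate points that no ball separates, but the random shift makes the effect small.

**Lemma 10 (Unexposed points).** *Fix the log, a point $x$, and levels $a\le b$. Suppose the inflated queries up to time $2^b$ do not expose $x$ against the points updated up to time $2^a$. Then the expected number, over $\xi$, of checkpoints of $x$ in $[a,b]$ is $O(1)$.*

**Lemma 11 (Decay).** *In any workload, if $p_x(a,b)<1/2$, then $p_x(a+s,b-s)\le8\cdot2^{-s}$ for every integer $0\le s\le b$.*

*Proof of Theorem 7.* (a) Correctness follows from Fact 4 and (2).

Label each node with the first level at which it is a hub. The pieces, hubs and checkpoints of one level are then found by $O(n)$-time traversals. There are $O(n\log n)$ distinct links, and only $\mathcal T$ is kept. This gives the construction and space bounds.

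LASQ is trained on the logged queries. If $\mathcal Q$ has mass at least $1/\log n$, there are enough of them with probability $1-O(1/n)$. Otherwise $O(\log n)$ per query is $O(1)$ per operation.

By Lemmas 8 and 9, it remains to show $\mathbb E\,k(x)=O(1+\psi^+(x))$. Starting from level 0, repeatedly take the shortest inflated window that begins at the current level. This splits $\{0,\dots,J\}$ into at most $1+\psi^+(x)$ intervals $[a,b]$, each with $a=b$ or $p_x^+(a,b)<1/2$.

Consider an interval of the second kind. Let $\sigma$ be the least $s\ge0$ such that $[a+s,b-s]$ is empty or satisfies the hypothesis of Lemma 10. It depends only on the log, and Lemma 11 gives $\Pr[\sigma>s]\le8\cdot2^{-s}$. The interval therefore contains at most $2\,\mathbb E\sigma+O(1)=O(1)$ checkpoints in expectation.

Parts (b) and (c) are proved in Appendices A.4 and A.5.

(d) Let $s=\lceil\log\kappa\rceil$. Thinning the query process gives $p_x(i,j+s)\ge p_x^+(i,j)$. Keep every $(s+1)$-st window of an optimal inflated sequence, starting with the first, and extend its right end by $s$. This is a valid sequence for $\mathcal Q$, so $\psi^+(x)\le(s+1)\psi(x)$. □

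## 5 Extensions

**Theorem 12 (Exact subtree and prefix sums).** *Let the weights lie on the leaves of a rooted tree in which every internal node branches. Let each query name a node $u$, with $R_q=B_q$ its set of leaves, and put $H=\sum_u\mathcal Q(u)\log(1/\mathcal Q(u))$. For every workload, the optimal expected cost of a counter scheme is $\Theta(1+H+\Psi)$.*

Prefix sums are the case of a caterpillar.

*Proof.* Identifying the node costs $\Theta(1+H)$ by the source coding theorem. The proofs of Theorem 7(b) and Lemmas 8, 9 and 11 use no geometry. Lemma 10 holds without inflation: at a second checkpoint $j\in[a,b]$, the node $t_j$ of its proof, together with $u_j$ if $Z$ meets $t_j$, would expose $x$. □

**Theorem 13 (Amortized robustness).** *The hub quadtree can be extended, in linear expected space, to process any $m$ operations in $O(m\log n)$ expected time, whatever the log. On every sequence, the total time is at most a constant times that of the original structure.*

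*Proof.* Also keep a Fenwick (1994) tree on the leaves in preorder. It supports updates and evaluates $W(u)$ in $O(\log n)$ time. An update is now only recorded in a pending list for each structure, merging increments at the same point.

On a query, run LASQ and then run the two structures in lockstep. Each applies its pending increments and evaluates the answer. Stop when one finishes. The other abandons its evaluation but keeps its place in any unfinished update.

The two take equally many steps, up to $O(1)$ per query, and neither takes more than it would alone. □

This last structure is not a counter scheme, because its behavior depends on the past. Call a structure *adaptive linear* if each operation touches some memory cells, and computes their new contents and its answer linearly from their old contents and its increment. The cells and coefficients may depend on random bits and on the locations of all operations so far, but not on the increments.

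**Proposition 14 (Common windows).** *Suppose $(i_1,j_1),\dots,(i_k,j_k)$ are windows of every point, with $j_t<i_{t+1}$. On the stream up to any multiple of $2^{j_k+1}$, every adaptive linear structure makes at least $k\mu(S)/4$ expected touches per unit time.*

The proof is in Appendix A.6.

## 6 Examples

Let $S=2^{-L}\{0,\dots,2^L-1\}^d$. Half of the operations are uniform updates. The others are queries with a uniform center in $S$ and an independent radius. A radius has *class* $\ell\ge0$ if it lies in $(2^{-\ell-1},2^{-\ell}]$, which happens with probability $\nu_\ell$.

**Theorem 15 (Grid workloads).** *In each row below, $H=O(1)$, while $\Psi$, $\Psi^+$ and the optimal cost have the stated order. The lower bounds also hold, amortized, for adaptive linear structures.*

| Radius distribution | Optimal cost |
|---|---|
| $\nu_\ell\propto(\ell+1)^{-3}$ | $\Theta(\log n/\log\log n)$ |
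| $\nu_\ell=2^{-\ell-1}$, as for a uniform radius | $\Theta(\log\log n)$ |
| $\nu_\ell\propto2^{-2^\ell}$ | $\Theta(\log^*n)$ |

*Proof. Entropy.* Only $O(2^{d\ell})$ cubes are large enough to be critical for class $\ell$. Subadditivity and concavity of $h$ give
$$H=O\Bigl(\sum_\ell\nu_\ell\bigl(1+\ell+\log(1/\nu_\ell)\bigr)\Bigr)=O(1).$$

*Lower bound.* Fix $x$ and $\ell\le L$. Queries of class $\ell$ centered within $2^{-\ell-1}$ of $x$ have rate $\Omega(\nu_\ell2^{-d\ell})$. They contain $x$, and their outer balls lie in $B(x,3\cdot2^{-\ell})$, whose update rate is $O(2^{-d\ell})$. Hence, for an integer constant $c$ and all $c\le\ell\le L$,
$$\bigl(d\ell-c,\ d\ell+\lceil\log(1/\nu_\ell)\rceil+c\bigr)\quad\text{is a window of every point.}\tag{3}$$
Iterating $\ell\mapsto\ell+\Theta(1+\log(1/\nu_\ell))$ selects separated windows. It reaches $L$ after $\Theta(L/\log L)$, $\Theta(\log L)$ and $\Theta(\log^*L)$ steps, respectively. Apply Theorem 7(b) and Proposition 14. The same argument gives windows for the inflated queries.

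*Upper bound.* Set $\ell_0=0$ and $\ell_{k+1}=\ell_k+1+\lfloor\log(1/\nu_{\ell_k})/(2d)\rfloor$. Keep a counter for each point. For each $\ell_k\le L$, also keep one for each cell of a grid with cell diameter $\varepsilon2^{-\ell_k-1}$.

A query of class $\ell$ takes the least $\ell_k\ge\ell$ and adds the cells that meet $R_q$, or the individual points if $\ell_k>L$. It touches $O(2^{d(\ell_k-\ell)})=O(\nu_\ell^{-1/2})$ counters. This is $O(1)$ on average, since $\sum_\ell\sqrt{\nu_\ell}<\infty$. An update touches its own counter and one per grid.

The scheme works for inflated queries too. So Theorem 7(b) bounds both $\Psi$ and $\Psi^+$ by a constant times the number of grids, and Theorem 7(a) gives the running time. □

**Theorem 16 (Price of per-query robustness).** *Suppose an adaptive linear structure on this grid touches at most $\tau\ge1$ cells in expectation for every query after every history. Its amortized cost on each workload of Theorem 15 is $\Omega\bigl(\log n/\log(\tau\log n)\bigr)$.*

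*Proof.* Add an independent stream of flagged queries at rate $1/\tau$, with uniform centers and a uniform class in $\{0,\dots,L\}$. Simulate each on scratch copies of the cells it touches, leaving the memory and the history unchanged. The original operations behave as before, and the flagged queries add at most one expected touch per unit time.

The argument for (3) now gives common windows of length $O(\log(\tau L))$. Apply Proposition 14, whose proof is unaffected by the flags or by the total rate. □

Three questions remain open: whether Theorem 7(b) holds for all adaptive linear structures, what the exact cost is for workloads that are not smooth, and whether nonlinear structures can do better.

## A Omitted Proofs

### A.1 Depth and length

*Proof of Lemma 8.* For every $j\ge0$, the nodes $\mathrm{top}_j(x)$ and $\mathrm{top}_{j-1}(x)$ are equal or joined by a base link.

Let $i$ be a checkpoint of $x$. Let $j$ be the level just before the next checkpoint, or $J$ if there is none. If $j>i$, then $P_j(x)$ contains some $y\in K_i$. Since $y\in P_i(x)$, level $i$ is also a checkpoint of $y$. Thus
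$$\mathrm{top}_j(x),\quad y,\quad \mathrm{top}_{i+1}(x),\quad \mathrm{top}_i(x),\quad \mathrm{top}_{i-1}(x)$$
is a walk of at most four links. If $j=i$, at most one link joins the same two ends. Concatenating these walks after the leaf link leads from $x$ to $\infty$. □

*Proof of Lemma 9.* Fix $\xi$. A query reads at most one node of any root path. So the queries that read some node of a segment of length $s$ arrive at rate $s$. For $t<2^j$, given the log up to time $t$, it follows that $\mathrm{len}(a,\mathrm{top}_j(a))$ exceeds $s$ with probability at most $e^{-s(2^j-t)}$. Hence
$$\mathbb E\bigl[\mathrm{len}(a,\mathrm{top}_j(a))\mid\text{log up to }t\bigr]\le\frac1{2^j-t}.\tag{4}$$

*Leaf links.* By (4), their expected total length is at most $n2^{-J}\le1$.

*Base links.* At level 0, node $u$ gets a link with probability at most $g_u$, and every link has length at most 1. At level $j\ge1$, it must be read during $(2^{j-1},2^j]$. This event has probability at most $\min(1,2^{j-1}g_u)$ and is independent of $\mathrm{top}_{j-1}(u)$. By (4), the contribution is at most $\min(2^{1-j},g_u)$. Now sum and apply (1).

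*Hub links.* Let $Y_i$ be the set of nodes in $K_i$ that have checkpoint $i$. It is determined at time $2^i$. By (4), each member contributes expected length at most $\sum_{j>i}2^{1-j}=2^{1-i}$.

Suppose a hub $y$ in a level-$i$ piece $P$ is the lowest common ancestor of two marked nodes. Replace each by the last node of $P$ on the path to it from $y$. The replacements are marked and have the same lowest common ancestor. So $K_i\cap P$ is the closure of $M_i\cap P$, and $|K_i\cap P|\le2|M_i\cap P|$. Summing over the pieces with checkpoint $i$,
$$\mathbb E|Y_i|\le2+4\sum_u\min(1,2^ig_u)+2\sum_x\Pr[x\text{ is updated by time }2^i\text{ and has checkpoint }i].$$

The last probability is at most $2^i\mu(x)\Pr[x\text{ has checkpoint }i]$. This is clear for $i=0$. For $i>0$, split according to the preceding checkpoint $i'$. The event that $i'$ and $i$ are consecutive checkpoints depends only on the queries and on the updates up to time $2^{i'}$. It implies that $x$ was not updated by then, and later updates are independent of it.

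Multiply by $2^{1-i}$, sum over $i$, average over $\xi$, and use (1). □

### A.2 Unexposed points

We use three elementary facts. Write $\log^+=\max(\log,0)$.

**Inflation.** If $q$ has radius $w$ and $y\in B_q$, then
$$B(y,\varepsilon w)\subseteq R_{q^+}\subseteq B_{q^+}\subseteq B(y,8w).\tag{5}$$

**Chains.** A node read by a query of radius $w$ has diameter at most $4w$. Consider distinct nodes on one root path, each of side at most $\beta$ and each read by a query of radius at least $\alpha$. There are at most $O(1)+\log^+(\beta/\alpha)$ of them. Indeed, all but the lowest contain the lowest one's parent, which has side at least $\varepsilon\alpha/\sqrt d$, and their sides are distinct powers of two.

**Shifts.** For $y\ne z$, let $\Lambda(y,z)$ be the side of the smallest grid cube containing both. Put $\lambda(y,z)=\log^+(\Lambda(y,z)/\|y-z\|)$. The grid of side $s\le1$ separates the two points with probability at most $\sqrt d\,\|y-z\|/s$. Hence $\mathbb E_\xi\lambda(y,z)=O(1)$. A node containing exactly one of them has side less than $\Lambda(y,z)$.

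*Proof of Lemma 10.* All queries below are logged by time $2^b$, and $Z$ is the set updated by time $2^a$. Discard the first checkpoint in $[a,b]$. For each remaining checkpoint $j$, the piece $P_j(x)$ avoids $K_a$. It also avoids $M_{j'}$ for every earlier checkpoint $j'$. The nodes $t_j=\mathrm{top}_j(x)$ are therefore distinct and different from $\infty$, and each is read by a query.

We may assume that some query has $x\in B_q$ and that $x\notin Z$, since otherwise no checkpoint remains. As $x$ is not exposed, $Z$ is nonempty. Let $y\in Z$ be nearest to $x$, and put $\delta=\|x-y\|$. By (5), every query with $x\in B_q$ has radius at least $\delta/8$, since otherwise its inflation would expose $x$.

We count the checkpoints in five successive cases, using the chain bound each time.

*Case 1: $y\notin t_j$.* The side of $t_j$ is less than $\Lambda(x,y)$. This gives $O(1)+\lambda(x,y)$ checkpoints.

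*Case 2: $t_j$ is read by a query of radius below $2\delta/\varepsilon$.* Its side is at most $8\delta/\varepsilon$. This gives $O(1)$ checkpoints.

From now on $y\in t_j$, but $y\notin P_j(x)$. Let $u_j$ be the first node outside $P_j(x)$ on the path from $t_j$ to $y$. It is read by a query, contains $y$, and does not contain $x$. Its parent lies in $M_j\cap P_j(x)$, so the nodes $u_j$ are distinct. Moreover,
$$Z\cap t_j\subseteq u_j.\tag{6}$$
Otherwise $y$ and another point of $Z$ would have their lowest common ancestor in $P_j(x)$, which avoids $K_a$.

*Case 3: $u_j$ is read by a query of radius at least $\delta/9$.* Its side is less than $\Lambda(x,y)$. This gives $O(1)+\lambda(x,y)$ checkpoints.

If any checkpoint is left, the following two queries exist:

- $q_1$, of least radius $w_1\ge2\delta/\varepsilon$ among those with $x\in B_{q_1}$;
- $q_2$, of greatest radius $w_2<\delta/9$ among those with $y\in B_{q_2}$.

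By (5), $x\in R_{q_1^+}$ and $x\notin B_{q_2^+}$. The pair does not expose $x$, so some $z\in Z$ lies in $B_{q_1^+}\cup B_{q_2^+}$ but not in $R_{q_1^+}\cap R_{q_2^+}$. Then
$$\|x-z\|\le8w_1\qquad\text{and}\qquad\|y-z\|>\varepsilon w_2.$$
The first inequality follows from (5). So does the second if $z\notin R_{q_2^+}$. If $z\notin R_{q_1^+}$, then $\|x-z\|>\varepsilon w_1\ge2\delta$, so $\|y-z\|>\delta>\varepsilon w_2$.

*Case 4: $z\notin t_j$.* The side of $t_j$ is less than $\Lambda(x,z)$, and $t_j$ is read with radius at least $w_1\ge\|x-z\|/8$. This gives $O(1)+\lambda(x,z)$ checkpoints.

*Case 5: $z\in t_j$.* By (6), $u_j$ contains both $y$ and $z$. It is thus read with radius between $\varepsilon w_2/4$ and $w_2$, and its side is at most $4w_2$. This gives $O(1)$ checkpoints.

The points $y$ and $z$ were chosen from the log alone. Taking the expectation over $\xi$ finishes the proof. □

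### A.3 Decay of the exposure probability

*Proof of Lemma 11.* Put $m=2^s$ and suppose $p_x(a+s,b-s)>8/m$. Call a set of queries *useful* if it exposes $x$, with probability at least $4/m$, against the updates of an independent period of length $2^{a+s}$. The queries of a period of length $2^{b-s}$ are then useful with probability at least $4/m$.

A period of length $2^b$ contains $m$ independent such batches of queries. One of them is useful with probability at least $1-e^{-4}$.

An update period of length $2^{a+s}$ consists of $m$ independent periods of length $2^a$. Exposure against their union implies exposure against each. A useful set therefore succeeds against one such period with probability at least $(4/m)^{1/m}\ge e^{-1/(4e)}>0.9$. Hence $p_x(a,b)\ge0.9(1-e^{-4})>1/2$, a contradiction. □

### A.4 Upkeep is necessary

*Proof of Theorem 7(b).* Let $\rho_c$ be the probability that an operation touches counter $c$, and put $C=\sum_c\rho_c$. If $\deg(x)$ counters contain $x$, then $\sum_x\mu(x)\deg(x)\le C$.

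For each $x$ with $\mu(x)>0$, fix an optimal sequence of windows. Give its window $(i,j)$ the score
$$\theta=\sum_{c\ni x,\ \rho_c<2^{-i}}\min(1,2^j\rho_c).$$

*Windows with $\theta>1/4$.* A counter containing $x$ contributes to an initial segment of the windows of $x$. It contributes at most 1 to the last of these, say $(i^*,j^*)$. The earlier ones have distinct right ends $j\le i^*$, and each receives less than $2^{j-i^*}$. So its total contribution is at most 3.

Thus $x$ has at most $12\deg(x)$ windows with $\theta>1/4$. Together these windows contribute at most $12C$ to $\Psi$.

*The other windows.* Fix $i$. Let $A_i$ be the set of points that have a chosen window $(i,j_x)$ with $\theta\le1/4$. Call a counter *heavy* if $\rho_c\ge2^{-i}$ and *light* otherwise. Let $N_i$ be the number of heavy counters.

Run the stream. Call $x\in A_i$ *good* if all of the following hold:

- $x$ is updated exactly once by time $2^i$.
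- The queries up to time $2^{j_x}$ expose $x$ against the other points updated by time $2^i$.
- None of these queries touches a light counter containing $x$.

A Poisson variable $N$ satisfies $\Pr[N=1]=\mathbb EN\cdot\Pr[N=0]$. The exposure event in Definition 6 already requires that $x$ is not updated. Also, the last condition fails with probability at most $\theta$. Therefore
$$\Pr[x\text{ is good}]\ge2^i\mu(x)\bigl(p_x(i,j_x)-\theta\bigr)\ge2^i\mu(x)/4.$$

We claim that at most $N_i$ points are good. For each good $x$, exposure gives a linear form $\phi_x$ with coefficient 1 at $x$ and 0 at all other good points. It is a combination of counters that queries touch by time $2^{j_x}$. Let $\phi'_x$ be the part of this combination that uses heavy counters.

If $y$ is good and $j_y\ge j_x$, then none of the light counters in the combination contains $y$. So the coefficient of $\phi'_x$ at $y$ is $\mathbb 1[x=y]$. When the good points are ordered by $j_x$, these coefficients form a triangular matrix with unit diagonal. The forms $\phi'_x$ are thus linearly independent, and they lie in the span of the heavy counters. This proves the claim.

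Taking expectations gives $\mu(A_i)\le4\cdot2^{-i}N_i$. Since $\sum_i2^{-i}N_i\le2C$, these windows contribute at most $8C$. Altogether $\Psi\le20C$. □

### A.5 Critical-cube entropy is necessary

*Proof of Theorem 7(c).* The leaf reached by a query determines the support $O$ of its answer, and $S\cap R_q\subseteq O\subseteq S\cap B_q$. Fix $\xi$. Let $F(O)$ be the set of cubes that are critical for some data-centered query satisfying these inclusions. We show that $|F(O)|=O(1)$.

The center lies in $O$, so $O\ne\emptyset$. Fix $y\in O$ and let $\Delta=\operatorname{diam}O$. Consider a cube $u\in F(O)$ of side $s$, critical for a query of radius $w$. Then $\Delta\le4w=O(s)$.

*Cubes with $S\cap u\subseteq O$.* Unless $u$ is the root, two of its quadrants contain points of $O$, so $\Delta>0$. Take a quadtree grid whose side is a sufficiently small constant times $\Delta$. The set $O$ meets $O(1)$ of its cells, and $u$ is the smallest grid cube containing two of them. There are $O(1)$ choices.

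*The other cubes.* Let $D=\operatorname{dist}(y,S\setminus O)$ and $r=3(D+\Delta)$. The points of $S\setminus O$ lie outside $R_q$, so $w<D+\Delta$ and $B_q\subseteq B(y,r)$. Since $u$ meets both $R_q$ and $S\setminus O$, we have $D\le\Delta+w+s\sqrt d$. Hence $s=\Omega(r)$.

Let $s_1$ be the power of two in $(2r,4r]$. Packing leaves $O(1)$ choices with $s<s_1$. If $s\ge s_1$, then $u$ contains a nonempty subset of the at most $2^d$ cells of side $s_1$ that meet $B(y,r)$. A child containing that subset would be stabbing and have the same intersection with $B_q$. So $u$ is the lowest node containing the subset, which again leaves $O(1)$ choices.

Let $m_O$ be the $\mathcal Q$-mass of the queries with support $O$. Then $f_u\le\sum_{O:\,u\in F(O)}m_O$, and so
$$\sum_u h(f_u)=O\Bigl(\sum_O h(m_O)\Bigr).$$
By the source coding theorem, the expected number of tests per operation is at least $\sum_O h(m_O)-O(1)$. Averaging over $\xi$ completes the proof. □

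### A.6 Adaptive linear structures

*Proof of Proposition 14.* Treat the increments as indeterminates. For each $t$, divide time into aligned *blocks* of length $2^{i_t}$ and *epochs* of length $2^{j_t+1}$. Let $I$ be a block in the first half of its epoch. Let $X_I$ count the cells that are touched in $I$ and touched again after $I$ within the epoch.

The answers in the second half of the epoch depend on the increments of $I$ only through the contents of these cells at the end of $I$. Restricted to those increments, the answers therefore span a space of dimension at most $X_I$.

This space contains the unit vector of every update in $I$ that the second half's queries expose against the other updates in $I$. As in A.4, the expected number of such updates is $\sum_x2^{i_t}\mu(x)p_x(i_t,j_t)\ge2^{i_t}\mu(S)/2$. Summing over blocks gives at least $\mu(S)/4$ per unit time.

Each cell counted by $X_I$ yields two consecutive touches of that cell, in different blocks of one epoch. For every larger $t$, these two touches lie in a single block. No pair is therefore counted twice, and summing over $t$ proves the proposition. □
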